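# CoRD: Polynomial-Time Deconvolution of Random Spike Trains for Every Filter at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how many spikes can be recovered through an arbitrary known convolution filter. The signal has $N$ samples and $s$ spikes, with independent uniform locations and Gaussian amplitudes. The answer is governed by the filter's *alias-free bandwidth* $b$, the smallest number of passband frequencies that distinguish a spike from one of its translates. When the passband gain exceeds the noise level by a fixed power of $N$, our polynomial-time *certified regularized deconvolution* (CoRD) algorithm has relative mean-squared error (MSE) at most $N^{o(1)}\sqrt{s/b}$. Conversely, every estimator has constant relative MSE once $s$ exceeds, by a factor logarithmic in the signal-to-noise ratio (SNR), the alias-free bandwidth measured at the noise level. For an ideal filter with any passband, at sufficiently high polynomial SNR, the statistical and computational thresholds therefore both equal $b$ up to factors $N^{o(1)}$. In particular, for prime $N$, every conjugate-symmetric set of $sN^{o(1)}$ frequencies recovers all but a vanishing fraction of the spikes. No randomness, contiguity, or incoherence of the passband is needed. CoRD also applies to arbitrary operators and dictionaries, including wavelets, under a geometric condition on the blurred atoms.

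**Index Terms—** Aliasing, compressed sensing, deconvolution, ill-conditioned systems, sparsity, super-resolution.

## I. INTRODUCTION

An ill-conditioned blur destroys part of a signal's spectrum. Neelamani, Choi, and Baraniuk [1] showed how to tolerate this loss for any blur. Their ForWaRD algorithm attenuates the unreliable frequencies, accepts the resulting distortion, and uses sparsity to remove the remaining noise. They also raised the problem of constructing a universally applicable scheme between the two wavelet-vaguelette approaches.

Sparsity can do more than remove noise, since it can determine the lost frequencies. We ask when this is possible for an arbitrary blur, and whether one efficient scheme achieves it for all blurs.

### A. Problem Statement

Let $G$ be a finite abelian group of order $N\ge4$. The cases $\mathbb Z_N$ and $\mathbb Z_n^2$ give circular convolution in one and two dimensions. We observe

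$$y=h\circledast x+\gamma,\qquad x=\sum_{j=1}^s g_j\delta_{t_j},\qquad 1\le s\le N. \tag{1}$$

The locations $t_j$ are uniform on $G$, the amplitudes $g_j$ are standard Gaussian, and $\gamma$ is white Gaussian noise of variance $\sigma^2$. All are independent. Given $y$, the real filter $h$, $\sigma$, and $s$, we estimate $x$. The zero estimate has MSE $s$.

A frequency is a character $\omega$ of $G$; on $\mathbb Z_N$, $\omega(t)=e^{2\pi ikt/N}$. We normalize the frequency response $H(\omega):=\sum_t h(t)\overline{\omega(t)}$ so that $|H|\le1$.

A known waveform can be absorbed into $h$. Hence (1) also covers the coefficients of a pulse train, or of one subband of an undecimated wavelet expansion.

### B. Alias-Free Bandwidth

The number of passband frequencies does not by itself determine what can be recovered. A filter that passes only the even frequencies of $\mathbb Z_N$ retains half of the spectrum, yet cannot tell $\delta_0$ from $\delta_{N/2}$. We therefore define

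$$b(\rho):=\min_{t\ne0,\ \lambda=\pm1}\#\{\omega:\ |H(\omega)|\ge\rho,\ \omega(t)\ne\lambda\}. \tag{2}$$

A lowpass band of $m$ frequencies in $\mathbb Z_N$ has $b\ge\lfloor m/2\rfloor$. If $N$ is an odd prime, then every passband of $m$ frequencies has $b\ge m-1$.

Definition (2) involves only pairs of spikes. Our main result says that at high SNR it accounts for all obstacles, statistical and computational, to recovering most of the spikes.

### C. Certified Regularized Deconvolution (CoRD)

Write

$$L(K):=\exp\!\big(C(\ln K)^{2/3}(\ln\ln K)^{1/3}\big)=K^{o(1)}.$$

Throughout, $C$ is an absolute constant that may grow from one statement to the next.

**Theorem 1:** For every filter in the setup (1), the following hold.

a) Let $b:=b(\sigma N^{65})\ge1$. There is a randomized estimator, with expected running time polynomial in $N$, such that

$$\mathbb E\|\hat x-x\|^2\le s\,L(N)\sqrt{s/b}.$$

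b) If $s\ge150\,b(\sigma/20)\ln(1+4/\sigma^2)$, then every estimator satisfies

$$\mathbb E\|\hat x-x\|^2\ge s/2000.$$

Suppose that $1/\sigma$ is polynomial in $N$ and that the two bandwidths agree within a factor $N^{o(1)}$. Theorem 1 then locates the recovery threshold within a factor $N^{o(1)}$. This covers every ideal filter, whatever its passband, when $\sigma=N^{-c}$ with $c\ge65$. It also covers the Gaussian responses $e^{-(k/m)^2}$, $m\ge1$, when $c>65$.

We have not optimized the exponent 65. Section V-B shows that some power of $N$ is necessary. Running times count real arithmetic operations and Gaussian draws.

### D. Related Work

Wavelet-vaguelette deconvolution [2] and mirror wavelets [3] attain optimal rates for particular families of filters. ForWaRD [1] applies to all filters, but its analysis counts the discarded frequencies as distortion.

Efficient recovery of lost frequencies is well understood for special passbands. With $m$ random frequencies, $\ell_1$ minimization recovers about $m/\log N$ spikes [4]. With consecutive frequencies, annihilating filters give exact recovery without noise [5], and separated spikes can be recovered stably [6], [7]. Uncertainty principles cover small stopbands [8], and the box-car filter has a direct analysis [9].

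Less is known for arbitrary passbands. For prime $N$, any $2s$ frequencies determine an $s$-sparse signal [4], [10], but this gives neither an efficient algorithm nor polynomial noise tolerance. Tropp [11] studies the linear independence of random spikes and arbitrary sinusoids. Candès and Plan [12] recover random supports of nearly linear size if distinct blurred spikes have correlation $O(1/\log N)$. Blurs routinely violate this condition, since neighboring spikes can have correlation close to one. Theorem 1 requires no such condition.

For arbitrary matrices, worst-case sparse regression is hard under standard complexity assumptions [13]. The closest positive result that we know is due to Chandrasekaran, Meka, and Stavropoulos [14]. For any matrix, a random support, and arbitrary amplitudes, they obtain small error in the *blurred* signal from roughly $s^4$ measurements. We use random amplitudes as well, and recover the *coefficients* from nearly linear bandwidth.

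Several of our tools have earlier sources. Adjusting one variance per atom comes from sparse Bayesian learning [15], and multiplicative updates from Clarkson's algorithm [16]. Adding noise to limit overfitting comes from adaptive data analysis [17]. We use the standard basic inequality for the Lasso [18]. Our decoys resemble knockoffs [19], and their analysis uses a ghost sample [20]. The frequency selection uses dissociated sets as in [21] and outlier removal as in [22].

### E. Paper Organization

Section II defines aliasing for a general dictionary. Section III constructs a small subspace that nearly contains the active atoms. Section IV uses this subspace to identify the atoms. Section V specializes to convolution and proves Theorem 1, and Section VI concludes. The remaining proofs are in Appendices A–D.

## II. DICTIONARIES AND ALIASING

Sections II–IV concern the model

$$y=Ax+\gamma,\qquad x=\sum_{j=1}^s g_j\delta_{t_j}, \tag{3}$$

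where $A$ has $p\ge2$ columns $a_t\in\mathbb R^N$ with $\|a_t\|\le1$. We call these columns *atoms*. For example, they may be blurred wavelets.

The $g_j$ are independent standard Gaussians. Unless stated otherwise, the locations and the noise are arbitrary and fixed. Locations may repeat.

Fix $K\ge\max(N,p,s,K_0)$, and set

$$\varepsilon:=K^{-32},\qquad \eta:=K^{-17},\qquad L:=L(K).$$

Here $K_0$ is a sufficiently large absolute constant; in particular, $L\le K$. We assume that $\|\gamma\|\le\varepsilon$.

An index $u$ is *aliased by* a set $B$ of indices if, for some $t\ne u$,

$$\operatorname{dist}\big(a_u,\ \operatorname{span}\{a_v:v\in B\cup\{t\}\}\big)\le1/K. \tag{4}$$

In words, once the coefficients on $B$ are left free, one other atom can imitate $a_u$. For a probability distribution $\pi$ on the indices, define

$$\alpha(k):=\max_{|B|\le k}\ \pi\{u:\ u\text{ is aliased by }B\}. \tag{5}$$

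## III. COVERING BY REWEIGHTED SHRINKAGE

### A. Framework

The following procedure, COVER, takes a vector $z$ and a dictionary $A$. Put $\ell:=\ln(1/\varepsilon)$ and

$$\tau:=\sqrt{20\ell},\qquad \ln\mu:=\ell^{1/3}(\ln\ell)^{2/3},\qquad \ln\nu:=\ell^{2/3}(\ln\ell)^{1/3},\qquad n:=\lceil2\ell/\ln\mu\rceil .$$

Start with all weights $w_t=\varepsilon^3$ and with $\hat z_0=0$. Perform Steps 1a–1c for $r=1,\dots,n$.

**1a) Regularize and dither.** Form

$$C_r:=\varepsilon^2I+\sum_t w_ta_ta_t^T,\qquad \Sigma_r:=\mu^{n-r}C_r,\qquad \langle v,v'\rangle_r:=v^T\Sigma_r^{-1}v'.$$

Draw a fresh $\xi_r\sim\mathcal N(0,\Sigma_r)$, and set $z_r:=z+\xi_r$.

**1b) Threshold.** Atom $t$ *fires* if $|\langle a_t,z_r-\hat z_{r-1}\rangle_r|>2\tau\|a_t\|_r$. If it fires, replace $w_t$ by $\min(\nu w_t,1)$.

**1c) Shrink.** Set $\hat z_r:=Ac$, where $c$ minimizes, within an additive error of 1,

$$\|z_r-Ac\|_r^2+4\tau|c|_r,\qquad |c|_r:=\sum_t\|a_t\|_r|c_t|.$$

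**2) Prune.** Using the weights that formed $C_n$, write $C_T:=\varepsilon^2I+\sum_{t\in T}w_ta_ta_t^T$. Starting from $T=\emptyset$, add an index $t$ to $T$ as long as one satisfies $w_ta_t^TC_T^{-1}a_t>1$. Return $T$ and the matrix $\Phi$ whose row $t$ is $w_ta_t^TC_T^{-1}$ for $t\in T$ and zero otherwise.

For a blurred orthonormal wavelet basis and equal weights, Step 1b thresholds the wavelet coefficients of a Tikhonov-regularized inverse, as in ForWaRD. Later rounds adapt the regularization to the atoms that have fired. Step 1c takes a number of proximal-gradient iterations polynomial in $p$ and $\|z_r\|_r$.

### B. Strengths of COVER

**Proposition 1:** Apply COVER to data of the form (3) with at most $s$ spikes, and let $\mathcal F:=(z_1,\dots,z_n)$. The outputs are functions of $\mathcal F$ and satisfy

$$\mathbb E|T|\le sL,\qquad \|\Phi\|\le1/\varepsilon,\qquad \|I-A\Phi\|\le1 .$$

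For each spike $j$, there is an $\mathcal F$-measurable $\Lambda_j\ge1$ with $\mathbb E\sqrt{\Lambda_j}\le L$ such that

$$\|(I-A\Phi)a_{t_j}\|\le\varepsilon K\sqrt{\Lambda_j}. \tag{6}$$

Given $\mathcal F$, the amplitude vector $g$ is Gaussian, and every $\mathcal F$-measurable vector $c$ satisfies

$$\operatorname{Var}(c^Tg\mid\mathcal F)\ge c_j^2/\Lambda_j. \tag{7}$$

See Appendix A for the proof. By (6), the selected atoms nearly span each active atom. By (7), the dither leaves enough randomness in the amplitudes for further tests.

### C. Limitations of COVER

A small spanning set need not contain the active atoms. For a lowpass filter, a few neighbors of a spike can reproduce its blurred image very accurately. Thus $A\Phi z$ can be close to $Ax$ while $\Phi z$ is far from $x$.

Further, $T$ depends on the spikes. It may alias every active atom even if it aliases very few atoms overall. The next section removes this dependence.

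## IV. CERTIFIED REGULARIZED DECONVOLUTION

### A. CoRD Algorithm

Fix a distribution $\pi$ and an integer $1\le M\le K$. For each index $u$, perform the following steps with fresh randomness.

**1) Draw decoys.** Set $d_1:=u$, and draw $d_2,\dots,d_M$ independently from $\pi$. Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}\{a_{d_i}\}$.

**2) Cover.** Apply COVER to $\Pi y$ with the dictionary $\Pi A$, obtaining $T$ and $\Phi$. Set $R:=I-A\Phi\Pi$.

**3) Flag.** Call $i$ *isolated* if $a_{d_i}$ is at distance greater than $1/K$ from the span of the other $M-1$ decoys. For isolated $i$, let $f_i$ be the vector in the span of all the decoys with $f_i^Ta_{d_l}=\mathbf 1\{i=l\}$. Then $\|f_i\|<K$. *Flag* $i$ if it is not isolated or if $|f_i^TRy|>\eta$.

**4) Certify.** Let $B:=T\cup\{d_i:i\ge2\text{ is flagged}\}$. If $u$ is aliased by $B$, abstain. Otherwise, let $a^\perp$ be the component of $a_u$ orthogonal to the atoms in $B$, and report

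$$\hat x(u):=\langle a^\perp,y\rangle/\|a^\perp\|^2 .$$

### B. How CoRD Works

Step 1 removes the coefficient under test and hides its location among the decoys. If $u$ was itself drawn from $\pi$, COVER has no way to single it out.

Step 3 finds the decoys that are needed to explain the remaining spikes. When $\alpha$ is small, these are few. The set $B$ then has too short a description to be tailored to most of the $M$ decoys, so it is unlikely to alias $u$.

Every active atom lies close to the span of $a_u$ and the atoms in $B$. If one of them, other than $a_u$, contributed appreciably to $\hat x(u)$, it would satisfy (4). Step 4 checks that this does not happen.

We will use the following invariance. Since $\Pi a_u=0$ and $f_i^TRa_u=0$ for isolated $i\ge2$,

$$\text{adding a multiple of }a_u\text{ to }y\text{ does not change the set }B\text{ in the run for }u. \tag{8}$$

### C. Performance for an Arbitrary Dictionary

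**Theorem 2:** In the setup of Section II, CoRD runs in expected time polynomial in $K$ and has the following properties.

a) For any spike locations, with probability at least $1-K^{-5}$, every reported value satisfies $|\hat x(u)-x(u)|\le K^{-2}$.

b) Suppose that $t_1$ is drawn from $\pi$, independently of the amplitudes, while the other locations are arbitrary and fixed. Then

$$\mathbb P(\text{CoRD abstains at }t_1)\le C\alpha(2M)\ln K+sL/M .$$

See Appendix B for the proof. The theorem places no lower bound on the singular values of $s$-column submatrices of $A$. In particular, the other spikes may form arbitrarily ill-conditioned clusters.

## V. PERFORMANCE AND OPTIMALITY FOR CONVOLUTION

### A. Aliasing Among Translates

Let $\Omega:=\{\omega:|H(\omega)|\ge\rho\}$, and define $e_t\in\mathbb C^\Omega$ by $e_t(\omega):=\omega(t)$.

**Proposition 2:** Suppose that $b:=b(\rho)\ge1$, and let $U\subset\mathbb C^\Omega$ be any subspace of dimension at most $k$, where $k\ge1$. The fraction of $u\in G$ for which

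$$\operatorname{dist}(e_u,\ U+\mathbb Ce_t)\le\frac1{8N}\quad\text{for some }t\ne u$$

is at most $Ck(\ln N)^6/b$.

See Appendix C for the proof. The difficulty is that the lag $t-u$ may depend on $u$, and a union bound over the $N$ lags is too costly. We show that, on suitable parts of the passband, the phases of all the troublesome lags lie in one space of dimension $O(\log N)$.

### B. Lower Bound

**Proposition 3:** In the setup (1), for every $t\ne0$, every $\lambda=\pm1$, and every estimator,

$$\mathbb E\|\hat x-x\|^2\ge\frac s{640}-\frac1{16}\sum_\omega\ln\Big(1+\frac{s|H(\omega)|^2|1-\lambda\omega(t)|^2}{N\sigma^2}\Big). \tag{9}$$

See Appendix D for the proof.

For an ideal lowpass filter with $m$ frequencies, take $t=\lambda=1$. The sum in (9) is then $O(sm^3/(N^3\sigma^2))$, so recovery requires $\sigma=O((m/N)^{3/2})$ even for one spike. Hence the power of $N$ in Theorem 1a cannot be replaced by $N^{o(1)}$.

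### C. Proof of Theorem 1

For part a), the zero estimate suffices if $s>b$ or if $N$ is below an absolute constant. Otherwise, set $\rho:=\sigma N^{65}$ and $K:=N^2$.

Divide the spectrum of $y$ by $H$ on $\Omega$, and set it to zero elsewhere. This yields (3), with $A$ the orthogonal projection onto the passband. On the event $\|\gamma\|\le\sigma N$, whose complement has probability at most $e^{-N}$, the new noise has norm at most $N^{-64}=\varepsilon$. We apply Theorem 2 conditionally on this noise.

The unitary Fourier transform of $a_t$ is $N^{-1/2}\overline{e_t}$, and $N^{1/2}/K\le1/(8N)$. For uniform $\pi$, Proposition 2 therefore gives $\alpha(k)\le Ck(\ln N)^6/b$. With $M:=\lceil\sqrt{sb}\,\rceil$, Theorem 2b yields

$$\mathbb P(\text{CoRD abstains at }t_1)\le L(N)\sqrt{s/b}. \tag{10}$$

Set $\hat x(u):=0$ on abstention, and clip the reported values to $[-K^2,K^2]$. Given the locations, (8) shows that abstention at $u$ is independent of the amplitudes at $u$. Thus

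$$\mathbb E\sum_u x(u)^2\,\mathbf 1\{\text{abstention at }u\}=s\,\mathbb P(\text{CoRD abstains at }t_1).$$

Outside an event of probability $2K^{-5}$, the reported values contribute at most $NK^{-4}$ to the squared error. That event contributes $O(1/N)$ to the MSE, by the clipping, the Cauchy–Schwarz inequality, and $\mathbb E\|x\|^4\le3s^4$. Since $s\sqrt{s/b}\ge N^{-1/2}$, part a) follows from (10).

For part b), choose $t$ and $\lambda$ attaining $b(\sigma/20)$. The frequencies with $|H|<\sigma/20$ contribute at most $s/100$ to the sum in (9). The others contribute at most $b(\sigma/20)\ln(1+4/\sigma^2)\le s/150$. The MSE is therefore at least

$$s\Big(\frac1{640}-\frac1{1600}-\frac1{2400}\Big)>\frac s{2000}.\qquad\square$$

## VI. CONCLUSIONS

At sufficiently high polynomial SNR, most of a random spike train can be recovered efficiently almost up to the alias-free bandwidth of the filter. No estimator can go much beyond the corresponding bandwidth at the noise level. For ideal filters, the shape of the passband affects the threshold only through (2), up to factors $N^{o(1)}$.

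These results establish feasibility rather than a practical replacement for ForWaRD. The SNR exponent and the running time are large, the amplitudes are Gaussian, and recovery of every spike is not guaranteed.

Three questions remain open. The first is whether $L(N)$ can be replaced by a power of $\log N$. The second is the threshold at moderate SNR. The third is an explicit analog of (2) for multiscale wavelet dictionaries, where Theorem 2 gives a sufficient condition but we have proved no converse.

## APPENDIX A: ANALYSIS OF COVER

We prove Proposition 1. Let $\mathcal F_r:=(z_1,\dots,z_r)$, so that $\Sigma_r$ and $\hat z_{r-1}$ are functions of $\mathcal F_{r-1}$. Define $\|v\|_0^2:=\|v\|^2/(\mu^n\varepsilon^2)$. Since the weights never decrease,

$$\|v\|_0\le\|v\|,\qquad \|v\|_r^2\le\mu\|v\|_{r-1}^2,\qquad \|v\|_r\le\|v\|/\varepsilon . \tag{11}$$

### A. Bounding the Information About One Amplitude

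Fix $j$, and write $a:=a_{t_j}$. Set

$$\Lambda^{(r)}:=1+\sum_{i=1}^r\|a\|_i^2,\qquad \Lambda_j:=\Lambda^{(n)} .$$

If $a=0$, then $\Lambda_j=1$.

Let $A_S:=[a_{t_1},\dots,a_{t_s}]$. Multiplying the conditional densities of $z_1,\dots,z_r$ shows that, given $\mathcal F_r$, the vector $g$ is Gaussian with precision matrix

$$\Gamma_r=I+\sum_{i\le r}A_S^T\Sigma_i^{-1}A_S .$$

The $j$th diagonal entry of $\Gamma_r$ is $\Lambda^{(r)}$. The Cauchy–Schwarz inequality gives $c^T\Gamma_r^{-1}c\ge c_j^2/\Lambda^{(r)}$, which proves (7).

For $a\ne0$, apply this inequality at time $r-1$ with $c=A_S^T\Sigma_r^{-1}a$. Given $\mathcal F_{r-1}$, the statistic $\langle a,z_r-\hat z_{r-1}\rangle_r/\|a\|_r$ is then Gaussian with variance at least

$$1+\|a\|_r^2/\Lambda^{(r-1)}=\Lambda^{(r)}/\Lambda^{(r-1)}.$$

Bounding its density gives

$$\mathbb P(a\text{ does not fire in round }r\mid\mathcal F_{r-1})\le2\tau\sqrt{\Lambda^{(r-1)}/\Lambda^{(r)}}. \tag{12}$$

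By (11), we always have $\Lambda^{(r)}\le2\mu\Lambda^{(r-1)}$. After $m_0:=\lceil3\ell/\ln\nu\rceil$ firings, the weight of $a$ equals 1. From then on, $\|a\|_r\le1$ and $\Lambda^{(r)}\le2\Lambda^{(r-1)}$.

Let $n_r$ be the number of firings of $a$ up to round $r$, capped at $m_0$, and put

$$X_r:=(2\mu)^{-n_r/2}\sqrt{\Lambda^{(r)}} .$$

If $n_{r-1}<m_0$, a firing gives $X_r\le X_{r-1}$. By (12), the other outcome contributes at most $2\tau X_{r-1}$ to the conditional mean. If $n_{r-1}=m_0$, then $X_r\le\sqrt2X_{r-1}$. In both cases, $\mathbb E(X_r\mid\mathcal F_{r-1})\le(1+2\tau)X_{r-1}$. Hence

$$\mathbb E\sqrt{\Lambda_j}\le L_0:=(2\mu)^{m_0/2}(1+2\tau)^n . \tag{13}$$

Our parameter choices give $\ln(n\nu\mu L_0)=O(\ell^{2/3}(\ln\ell)^{1/3})$.

### B. Bounding the Residual

Let $E_r:=\|z-\hat z_r\|_r^2$, and let $\mathcal N_r$ be the event that $|\langle a_t,\xi_r\rangle_r|\le\tau\|a_t\|_r$ for all $t$. Given $z$ and $\mathcal F_{r-1}$, this event fails with probability at most $2pe^{-\tau^2/2}\le2\varepsilon^9$.

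Compare the vector $c$ in Step 1c with $x$. On $\mathcal N_r$, we obtain

$$E_r\le\|\gamma\|_r^2+2\langle\xi_r,A(c-x)\rangle_r+4\tau(|x|_r-|c|_r)+1\le2+6\tau|x|_r .$$

Splitting according to whether $|g_j|\le\tau$, and using (11) and (13), gives

$$\mathbb E|x|_r\le\sum_j\mathbb E\big(|g_j|\,\|a_{t_j}\|_r\big)\le s(\tau L_0+1).$$

Off $\mathcal N_r$, comparison with $c=0$ gives $\sqrt{E_r}\le\|z\|_r+2\|\xi_r\|_r+1$. Here $\|z\|_r^2\le\|z\|^2/\varepsilon^2$, $\mathbb E\|z\|^2\le s+1$, and $\|\xi_r\|_r^2$ is chi-squared with $N$ degrees of freedom. This case therefore contributes $O(1)$ to $\mathbb EE_r$. Together with $\mathbb EE_0\le s+1$, we have

$$\mathbb EE_r\le C\tau^2sL_0,\qquad 0\le r\le n. \tag{14}$$

### C. Bounding the Dimension

In round $r$, let $l_t:=w_ta_t^TC_r^{-1}a_t=\mu^{n-r}w_t\|a_t\|_r^2\le1$, with the weights taken before the update. For every $v$,

$$\sum_t\mu^{n-r}w_t\langle a_t,v\rangle_r^2\le\|v\|_r^2 .$$

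On $\mathcal N_r$, each firing atom satisfies $|\langle a_t,z-\hat z_{r-1}\rangle_r|>\tau\|a_t\|_r$. Taking $v=z-\hat z_{r-1}$ and using (11) gives

$$\sum_{t\text{ fires}}l_t\le\mu E_{r-1}/\tau^2 .$$

Off $\mathcal N_r$, this sum is at most $p$. By concavity,

$$\ln\det C_{r+1}-\ln\det C_r\le\nu\sum_{t\text{ fires}}l_t .$$

Since $\ln\det(C_1/\varepsilon^2)\le p\varepsilon\le1$, (14) yields

$$\mathbb E\ln\det(C_n/\varepsilon^2)\le Cn\nu\mu sL_0 .$$

Each addition in Step 2 more than doubles $\det C_T$, and $C_T\preceq C_n$. Hence $\mathbb E|T|\le sL$.

At termination, $w_ta_ta_t^T\preceq C_T$ for every $t$, so $C_n\preceq(1+p)C_T$. Since $I-A\Phi=\varepsilon^2C_T^{-1}$, we have $\|I-A\Phi\|\le1$ and

$$\|(I-A\Phi)a\|^2\le\varepsilon^2a^TC_T^{-1}a\le\varepsilon^2(1+p)\Lambda_j .$$

This proves (6). Finally, $w_t\le1$ implies $\|\Phi v\|^2\le v^TC_T^{-1}v\le\|v\|^2/\varepsilon^2$. $\square$

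## APPENDIX B: ANALYSIS OF CoRD

We prove Theorem 2. Proposition 1 is applied conditionally on the decoys, with atoms $\Pi a_t$ and noise $\Pi\gamma$. Note that $\Pi R=(I-\Pi A\Phi)\Pi$.

### A. Accuracy of the Reported Values

With probability at least $1-K^{-5}$, the following hold for all runs $u$, spikes $j$, and unflagged indices $i$:

$$\sum_j|g_j|\le K^2,\qquad \|\Pi Ra_{t_j}\|\le K^{-22}, \tag{15}$$

$$|f_i^TRa_{t_j}|\le K^{-7}. \tag{16}$$

The first bound in (15) follows from the Gaussian tail. By (6) and Markov's inequality, the second fails with probability at most $L/K^9\le K^{-8}$ for each pair $(u,j)$.

For (16), put $c_j:=f_i^TRa_{t_j}$ for an isolated $i$. By (7), given $\mathcal F$, the variable $f_i^TRy$ is Gaussian with standard deviation at least $|c_j|/\sqrt{\Lambda_j}$. Therefore,

$$\mathbb P\big(|c_j|>K^{-7},\ |f_i^TRy|\le\eta\big)\le\eta K^7\,\mathbb E\sqrt{\Lambda_j}\le K^{-9}.$$

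Union bounds over the $K^2$ pairs and $K^3$ triples establish the claim.

Now fix a run that reports a value, and let $U$ be the span of the atoms in $B$. Decompose

$$a_{t_j}=A\Phi\Pi a_{t_j}+\Pi Ra_{t_j}+(I-\Pi)Ra_{t_j}.$$

The first term lies in $U$. The last is a combination of decoys in which each isolated decoy $i$ has coefficient $f_i^TRa_{t_j}$. By (15) and (16),

$$\operatorname{dist}(a_{t_j},\ U+\mathbb Ra_u)\le K^{-22}+MK^{-7}\le2K^{-6}.$$

Let $\beta_j:=\langle a^\perp,a_{t_j}\rangle/\|a^\perp\|^2$. If $t_j\ne u$ and $\beta_j\ne0$, then

$$1/K<\operatorname{dist}(a_u,\ U+\mathbb Ra_{t_j})\le2K^{-6}/|\beta_j|,$$

because $u$ is not aliased by $B$. Thus $|\beta_j|\le2K^{-5}$. Since also $\|a^\perp\|>1/K$,

$$|\hat x(u)-x(u)|\le2K^{-5}\sum_j|g_j|+K\varepsilon\le K^{-2}.$$

This proves part a).

### B. Bounding the Number of Flags

Consider the run for $u=t_1$. By (8), we may delete the first spike from $y$. The indices $d_1,\dots,d_M$ are then independent draws from $\pi$, independent of $y$, and Steps 1–3 treat them symmetrically.

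Let $F$ be the set of flagged indices, and let $B^0:=T\cup\{d_i:i\in F\}$. Let $D$ count the indices $i\le M$ for which $d_i$ is aliased by $B^0$. If $1\notin F$, then $B=B^0$. By symmetry,

$$\mathbb P(\text{abstention})\le(\mathbb E|F|+\mathbb ED)/M. \tag{17}$$

Write $\alpha:=\alpha(2M)$. For the analysis only, draw further independent indices $d_{M+1},\dots,d_{2M}$ from $\pi$. Call $i\le2M$ *clean* if $a_{d_i}$ is at distance greater than $1/K$ from the span of the other $2M-1$ atoms. Conditioning on those atoms shows that $i$ is unclean with probability at most $\alpha$.

For clean $i$, let $f_i^+$ be the dual vector defined as in Step 3 with respect to all $2M$ atoms. Then $\|f_i^+\|<K$.

Assume (15), which gives $\|\Pi Ry\|\le2K^{-20}$. The vector $(I-\Pi)Ry$ is a combination of the first $M$ decoys. Hence, for clean $i$, the number $(f_i^+)^TRy$ is within $2K^{-19}$ of $f_i^TRy$ if $i\le M$, and within $2K^{-19}$ of zero if $i>M$.

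We have $Ry=y-Ac$, where $c:=\Phi\Pi y$ is supported on $T$ and $\|c\|\le2K^2/\varepsilon$. Round each entry of $c$ toward zero to a multiple of $\varepsilon$, obtaining $c'$. This changes $(f_i^+)^TRy$ by at most $K^2\varepsilon$.

For any vector $v$ whose entries are multiples of $\varepsilon$ bounded by $2K^2/\varepsilon$, define

$$Z(v):=\{i\le2M\text{ clean}:\ |(f_i^+)^T(y-Av)|>\eta/2\}.$$

The preceding estimates show that

$$\{i\in F:i\text{ is clean}\}\subset Z(c')\subset\{1,\dots,M\}. \tag{18}$$

Condition on $y$, and independently swap each pair $(d_i,d_{M+i})$ with probability $1/2$. This preserves the joint law. For fixed $v$, it also preserves $|Z(v)|$, and the probability over the swaps that $Z(v)\subset\{1,\dots,M\}$ is at most $2^{-|Z(v)|}$.

At most $K^{68k}$ of the vectors $v$ have $k$ nonzero entries. By a union bound, except with probability $2K^{-2}$, every $v$ with $Z(v)\subset\{1,\dots,M\}$ satisfies

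$$|Z(v)|\le(69|\operatorname{supp}v|+2)\log_2K .$$

The exceptional events contribute $O(1)$ to $\mathbb E|F|$, since $M\le K$. Using (18) and Proposition 1, we conclude that

$$\mathbb E|F|\le M\alpha+CsL\ln K. \tag{19}$$

### C. Bounding the Number of Aliased Decoys

For a fixed set $B'$ with $|B'|\le2M$, the number of decoys aliased by $B'$ is binomial with mean at most $M\alpha$. Such a variable exceeds any $q\ge6M\alpha$ with probability at most $2^{-q}$.

There are at most $K^k$ sets of size $k$. Thus, except with probability $2K^{-2}$, every such $B'$ aliases at most

$$6M\alpha+(2|B'|+2)\log_2K$$

decoys. This applies to $B^0$ whenever $|T|\le M$. Since $|B^0|\le|T|+|F|$ and $M\,\mathbb P(|T|>M)\le sL$,

$$\mathbb ED\le6M\alpha+C(sL+\mathbb E|F|)\ln K .$$

Combining this with (17) and (19), and absorbing logarithms into $L$, proves part b). $\square$

## APPENDIX C: ALIASING FOR AN ARBITRARY PASSBAND

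We prove Proposition 2. Set

$$J:=\lceil\log_2N\rceil,\qquad \theta:=\frac1{100J^2},\qquad \delta:=\frac{\theta}{5\sqrt J}.$$

We may assume that $1/(4N)\le\delta/10$, since otherwise $b\le N=O(J^{5/2})$ and the claim is trivial. We write $P_V$ for the orthogonal projection onto $V$.

### A. Linearizing the Nearly Invisible Lags

For a nonempty frequency set $\Omega_0$, let $\mathcal B$ consist of the lags $t$ for which

$$\frac1{|\Omega_0|}\sum_{\omega\in\Omega_0}|\omega(t)-c_t|^2\le\delta^2\quad\text{for some }|c_t|=1 .$$

**Lemma 1:** There are a set $\Omega_2\subset\Omega_0$ with $|\Omega_2|\ge|\Omega_0|/4$ and a subspace $V\subset\mathbb C^{\Omega_2}$ such that

$$\max_\omega P_V(\omega,\omega)\le\zeta:=56J^3/|\Omega_0| \tag{20}$$

and, on $\Omega_2$,

$$\operatorname{dist}(1-\lambda e_t,V)\le\|1-\lambda e_t\|/50\qquad(t\in\mathcal B,\ \lambda\in\mathbb C). \tag{21}$$

*Proof:* Define the *width* of $t$ on a frequency set as the length of the shortest arc containing all its values $\omega(t)$. Width is even and subadditive in $t$.

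Start with $\Omega_0$. While some $t\in\mathcal B$ has width greater than $J\theta$, select it and delete the frequencies at which $\omega(t)$ is at arc distance greater than $\theta/2$ from $c_t$. By Markov's inequality, each step deletes at most $(\pi\delta/\theta)^2|\Omega_0|<|\Omega_0|/(2J)$ frequencies.

A selected lag has width at most $\theta$ from then on. Hence none of the first $J+1$ selected lags can be a combination of earlier ones with coefficients in $\{0,\pm1\}$. If there were $J+1$ steps, these lags would have $2^{J+1}>N$ distinct subset sums. The process therefore stops within $J$ steps. It leaves a set $\Omega_1$ with $|\Omega_1|\ge|\Omega_0|/2$ on which every $t\in\mathcal B$ has width at most $J\theta$.

Fix $\omega_0\in\Omega_1$. For $t\in\mathcal B$, write

$$\omega(t)=\omega_0(t)e^{i\phi_t(\omega)},\qquad |\phi_t(\omega)|\le J\theta,\qquad \omega\in\Omega_1 .$$

The real functions $\phi_t$ span a space of dimension at most $J$. Indeed, any $J+1$ lags have two equal subset sums. The corresponding signed sum of the $\phi_t$ vanishes modulo $2\pi$. Its modulus is at most $(J+1)J\theta<2\pi$, so it vanishes identically.

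Let $V$ be the span of $1$ and the $\phi_t$, restricted to the current frequency set. It is generated by $1$ and the vectors $N\phi_t/2\pi$, which have integer entries bounded by $N$. While some frequency has $P_V(\omega,\omega)>\zeta$, delete it and restrict $V$ accordingly. Deletions occur only if $\zeta<1$.

During a phase in which $\dim V=d$ stays constant, fix a basis of $d$ integer generators. Its Gram determinant is a positive integer at most $N^{3d}$. Each deletion multiplies it by $1-P_V(\omega,\omega)<e^{-\zeta}$. The phase therefore has at most $1+3d(\ln N)/\zeta$ deletions, counting the one that ends it.

There are at most $J+1$ phases, so at most $14J^3/\zeta=|\Omega_0|/4$ frequencies are deleted. The remaining set $\Omega_2$ has the required size and satisfies (20).

Finally, let $\phi$ be $\phi_t$ minus its mean on $\Omega_2$. Then $\phi\in V$, $|\phi|\le1/50$, and $|e^{i\phi}-1-i\phi|\le|\phi|/100$. Consequently,

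$$\operatorname{dist}(e_t,V)\le\|\phi\|/100,\qquad \operatorname{dist}(e_t,\mathbb C1)\ge99\|\phi\|/100 .$$

Since $1\in V$, these bounds imply (21). $\square$

### B. Removing Exceptional Locations

Apply Lemma 1 with $\Omega_0=\Omega$, remove the resulting piece $\Omega_2$, and repeat on the remainder. Stop when fewer than $b/2$ frequencies remain. There are $O(J)$ stages, each with $|\Omega_0|\ge b/2$.

At a given stage, let $U_0$ and $U_2$ be the restrictions of $U$ to $\Omega_0$ and $\Omega_2$. Let $M_u$ denote multiplication by $e_u$. By the orthogonality of characters and (20),

$$\frac1N\sum_u\|P_{U_2}M_uP_V\|_{\mathrm F}^2=\sum_\omega P_{U_2}(\omega,\omega)P_V(\omega,\omega)\le k\zeta .$$

Similarly, on $\Omega_0$, the average of $\|P_{U_0}e_u\|^2/\|e_u\|^2$ is at most $k/|\Omega_0|$.

By Markov's inequality, there is a set $\mathcal E\subset G$ with $|\mathcal E|/N\le CkJ^6/b$ such that, at every stage and for every $u\notin\mathcal E$,

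$$\|P_{U_0}e_u\|\le\frac\delta{10}\|e_u\|\quad\text{on }\Omega_0,\qquad \|P_{U_2}M_uP_V\|\le\frac14 . \tag{22}$$

### C. Excluding Aliases

We claim that distinct $u,u'\notin\mathcal E$ satisfy

$$\operatorname{dist}(e_u,\ U+\mathbb Ce_{u'})>\frac1{4N}. \tag{23}$$

Suppose instead that $e_u-\lambda e_{u'}$ is within $1/(4N)$ of $U$. Put $t:=u'-u$ and $f:=1-\lambda e_t$, so that $e_u-\lambda e_{u'}=M_uf$.

Fix a stage, and first work on $\Omega_0$ with the norm scaled so that $\|e_u\|=1$. The component of $M_uf$ orthogonal to $U_0$ has norm at most $\delta/10$. The first bound in (22) then gives $|\lambda|\le2$ and

$$\|f\|\le(2+|\lambda|)\delta/10\le0.4\delta .$$

It follows that $\big||\lambda|-1\big|\le0.4\delta$. Hence $e_t$ is within $0.8\delta$ of the constant $\bar\lambda/|\lambda|$, and $t\in\mathcal B$.

Now work on $\Omega_2$ with the usual norm. By (21) and (22),

$$\|P_{U_2}M_uf\|\le\Big(\frac14+\frac1{50}\Big)\|f\| .$$

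Thus $\|f\|/2\le\operatorname{dist}(M_uf,U_2)\le1/(4N)$.

We have shown that $|1-\lambda\omega(t)|\le1/(2N)$ on every piece. Distinct $N$th roots of unity are at least $4/N$ apart, so $\omega(t)$ takes a single value on the union of the pieces. Fewer than $b/2$ frequencies of $\Omega$ give another value.

If this single value is $\pm1$, we contradict (2). If it is nonreal, conjugate symmetry shows that at least $|\Omega|/2\ge b/2$ frequencies give another value, which is again a contradiction. This proves (23).

By (23), a location $u\notin\mathcal E$ can satisfy the condition of Proposition 2 only with some $t\in\mathcal E$. Each $t$ serves at most one such $u$. To see this, suppose that $e_u-\lambda e_t$ and $e_{u'}-\lambda'e_t$ are both within $1/(8N)$ of $U$, with $|\lambda|\le|\lambda'|$. Then $e_u-(\lambda/\lambda')e_{u'}$ is within $1/(4N)$ of $U$, where the ratio is read as zero if $\lambda'=0$. This contradicts (23).

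At most $2|\mathcal E|$ locations therefore satisfy the condition. $\square$

## APPENDIX D: LOWER BOUND ON THE MSE

We prove Proposition 3. Translation by $t$ splits $G$ into cycles of length at least two. We can therefore choose disjoint pairs $\{u,u+t\}$ that cover at least $2N/3$ points.

A spike that falls in one of these pairs can be written as

$$g_j'\big((1-c_j)\delta_{u_j}+c_j\lambda\delta_{u_j+t}\big),$$

where $g_j'$ is standard Gaussian and $c_j$ is an independent fair bit. Give the estimator side information $\mathcal G$ consisting of all the $u_j$ and $g_j'$ and all spikes outside the pairs. Only the bits remain unknown.

After the known terms are subtracted, the observation is

$$h\circledast\sum_jc_jg_j'(\lambda\delta_{u_j+t}-\delta_{u_j})+\gamma .$$

In the unitary Fourier basis, its signal part has variance at most $s|H(\omega)|^2|1-\lambda\omega(t)|^2/N$ at frequency $\omega$. Let $S$ denote the sum in (9). Independence of the bits, the Gaussian maximum-entropy bound, and Hadamard's inequality give

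$$\sum_jI(c_j;y\mid\mathcal G)\le I(c;y\mid\mathcal G)\le S/2 . \tag{24}$$

Let $\mathcal I$ index the spikes that are alone in their pair and have $|g_j'|\ge1/2$. This set is determined by $\mathcal G$. Since $s\le N$ and $N\ge4$,

$$\mathbb E|\mathcal I|\ge s\cdot\tfrac23\cdot(1-2/N)^N\cdot0.6\ge s/40 .$$

For $j\in\mathcal I$, we have $x(u_j)=(1-c_j)g_j'$. The conditional MSE at $u_j$ is thus at least $\operatorname{Var}(c_j\mid y,\mathcal G)/4$.

For each value of $\mathcal G$, Pinsker's inequality shows that the mean posterior variance of $c_j$ is at least $1/4$ minus half its mutual information with $y$. Summing over $\mathcal I$, averaging over $\mathcal G$, and using (24), we obtain

$$\mathbb E\|\hat x-x\|^2\ge\frac{\mathbb E|\mathcal I|}{16}-\frac S{16}\ge\frac s{640}-\frac S{16}.\qquad\square$$
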